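# On the bias of the Lilliefors test of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the asymptotics of the largest mean $p$–value and of the smallest power of the Lilliefors test over all alternatives. They are $1/2+(K+o(1))(\ln n)^{3/2}/\sqrt n$ and, at a fixed level $\alpha$, $\alpha-(K_\alpha+o(1))(\ln n)^2/\sqrt n$, with positive constants which we identify. No bounded Lipschitz weight lowers the order of either bias.

## 1. Introduction

Given a random sample $X_1,\dots,X_n$ from a c.d.f. $F$, consider the testing problem

$$H_0: F\text{ is normal},\quad\text{versus } H_1: F\text{ is not normal}.$$

Let $F_n$ be the empirical c.d.f., let $\bar X_n$ be the sample mean and let $s_n^2:=(n-1)^{-1}\sum_{j=1}^n(X_j-\bar X_n)^2$. The weighted Lilliefors test is based on

$$(1.1)\qquad D_n:=\sqrt n\,\sup_{t\in\mathbb R}|F_n(\bar X_n+s_nt)-\Phi(t)|\,\psi(t),$$

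where $\Phi$ is the standard normal c.d.f. and $\psi\ge0$ is a bounded weight. We put $D_n=\infty$ if $s_n=0$. The test of Lilliefors [11] corresponds to $\psi\equiv1$. The $p$–value is $H_n(D_n)$, where $H_n(c):=P_\Phi(D_n\ge c)$. At level $\alpha$, the test rejects when $D_n>c_{n,\alpha}$, the $(1-\alpha)$–quantile of $D_n$ under $H_0$.

Arcones [2] bounded the Bahadur slope of (1.1), which is the exponential rate at which the $p$–value decreases under a fixed alternative. Milošević, Nikitin and Obradović [14] later computed local approximate slopes for $\psi\equiv1$. These results treat one alternative at a time. The least that one could ask of a version uniform in the alternative is that, for $n$ large,

$$(1.2)\qquad E_F[H_n(D_n)]\le 1/2\quad\text{for every }F.$$

In Section 3 of [2], tests are compared by their simulated mean $p$–values. Arcones remarks that values below $1/2$ are to be expected, and that the Beta(3,3) distribution is an exception. For the Lilliefors test he finds $0.508$, $0.506$ and $0.507$ at $n=10,15,20$.

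We show that (1.2) fails for all large $n$, for every nonzero bounded Lipschitz weight, and that the excess has order at least $(\ln n)^{3/2}/\sqrt n$. The power falls below the level by an amount of order at least $(\ln n)^2/\sqrt n$. If the weight is also positive and has a positive limit as $|t|\to\infty$, then these orders are exact, and we find the constants. The upper bounds need no assumption on $F$.

For a simple null hypothesis, Massey [13] showed that the Kolmogorov–Smirnov test is biased, and Thompson [16] did the same for the Cramér–von Mises test. Lemeshko, Blinov and Lemeshko [10] studied bias numerically in small samples, for simple and composite hypotheses. Janssen [7] proved that the power of any goodness of fit test is close to its level in most directions. We know of no earlier determination of the size of the bias of the Lilliefors test. Its logarithmic factors come from the estimation of the variance.

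The results are stated in Section 2. In Section 3 we construct alternatives which attain the bounds. Like Beta(3,3), they are symmetric, log–concave and compactly supported. Section 4 contains the proofs. We do not treat the Cramér–von Mises statistics of [2].

## 2. Main results

Throughout, $\psi:\mathbb R\to[0,\infty)$ is bounded, Lipschitz and not identically zero. Let

$$\tau:=\Big(\int\psi^2\,d\Phi\Big)^{1/2},\qquad \psi_\infty:=\limsup_{|t|\to\infty}\psi(t).$$

Let $\phi:=\Phi'$, $z:=\Phi^{-1}$ and $\theta(x):=(x,x^2)$. Define on $(0,1)$ the function

$$e=(e_1,e_2):=\big(\phi(z),\ z\phi(z)/2\big).$$

Let $B$ be a Brownian bridge and write $B(f):=\int_0^1f\,dB$. For a quantile function $q\in L^4(0,1)$, let

$$(2.1)\qquad Y_q(u):=B(u)+e(u)\cdot B(\theta\circ q),\qquad Y:=Y_z .$$

The process $Y$ is the null limit of the empirical process with estimated parameters [8]. Put

$$\|f\|:=\sup_{0<u<1}|f(u)|\,\psi(z(u)),\qquad R(c):=P(\|Y\|\le c).$$

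The function $R$ is continuous and strictly increasing on $[0,\infty)$. Define $c_\alpha$ by $R(c_\alpha)=1-\alpha$.

The first lemma measures the effect on the limit law of an error in the estimated variance.

**Lemma 2.1.** *For each $c>0$, the limit*

$$(2.2)\qquad \Lambda(c):=\lim_{v\to0}v^{-2}\big(P(\|Y\|\le c)-P(\|Y+ve_2\|\le c)\big)$$

*exists and is strictly positive. The function $\Lambda$ is bounded and uniformly continuous.*

The second lemma shows that the error of the limit law is smaller than the biases which we study.

**Lemma 2.2.** $\ \sup_{c>0}|P_\Phi(D_n\le c)-R(c)|=O\big((\ln n)^{5/4}/\sqrt n\big)$.

For $0<\alpha<1$, let

$$(2.3)\qquad K:=\frac{\pi\tau}{\sqrt2\,\psi_\infty}\,E[\Lambda(\|Y\|)],\qquad K_\alpha:=\frac{c_\alpha\Lambda(c_\alpha)}{\psi_\infty}.$$

Both constants are positive. They equal $+\infty$ if $\psi_\infty=0$.

**Theorem 2.1.** *There are c.d.f.'s $F^{(n)}$ with symmetric, log–concave, compactly supported densities such that*

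$$(2.4)\qquad \liminf_{n\to\infty}\frac{\sqrt n}{(\ln n)^{3/2}}\Big(E_{F^{(n)}}[H_n(D_n)]-\frac12\Big)\ge K .$$

*For each $0<\alpha<1$, there is also a sequence of this type such that*

$$(2.5)\qquad \liminf_{n\to\infty}\frac{\sqrt n}{(\ln n)^{2}}\Big(\alpha-P_{F^{(n)}}(D_n>c_{n,\alpha})\Big)\ge K_\alpha .$$

The next theorem applies in particular to $\psi\equiv1$, for which $\tau=\psi_\infty=1$.

**Theorem 2.2.** *Suppose in addition that $\psi(t)>0$ for each $t$, and that $\psi(t)\to\psi_\infty>0$ as $|t|\to\infty$. Then*

$$(2.6)\qquad \sup_F E_F[H_n(D_n)]=\frac12+(K+o(1))\frac{(\ln n)^{3/2}}{\sqrt n}$$

*and, for each $0<\alpha<1$,*

$$(2.7)\qquad \inf_F P_F(D_n>c_{n,\alpha})=\alpha-(K_\alpha+o(1))\frac{(\ln n)^{2}}{\sqrt n},$$

*where $F$ ranges over all c.d.f.'s on $\mathbb R$.*

## 3. Least favorable alternatives

From now on, $L:=\ln n$ and $A:=z(1-L^{-3})$, so that $A^2\le6\ln L$. For a quantile function $q$, put

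$$\Delta_j:=\sqrt n\int_0^1(q^j-z^j)\,du .$$

Let $b=b_n$ be such that $b$ and $1/(b\sqrt L)$ are bounded. Let $x_1:=z(1-b/\sqrt n)$, so that $x_1^2=L+O(\ln L)$. Fix a smooth nondecreasing function $\omega$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $A+1\le x_0\le x_1-1$, let $\chi(x):=\omega(x-A)-2\omega(x-x_0)$. Define $F_b$ by symmetry about $0$ and

$$(3.1)\qquad 1-F_b(x):=\begin{cases}1-\Phi(x)+b\,\chi(x)/\sqrt n,&0\le x\le x_1,\\ 0,&x\ge x_1.\end{cases}$$

Integrating the tails, we get

$$\sqrt n\int x^2\,d(F_b-\Phi)=2b\big(2x_0^2-L+O(\sqrt L)\big),$$

$$\sqrt n\int x^4\,d(F_b-\Phi)=2b\big(2x_0^4-L^2+O(L^{3/2})\big).$$

By continuity we can choose $x_0$ so that the first quantity is zero. Then $x_0^2=L/2+O(\sqrt L)$.

On $(-x_1,x_1)$, the derivative of $F_b$ is $f(x)=\phi(x)-b\chi'(|x|)/\sqrt n$. We have $\phi\ge n^{-1/4-o(1)}$ on the support of $\chi'$. Hence $f>0$ for large $n$, and $(\ln f)''=-1+o(1)$ uniformly on $(-x_1,x_1)$. So $F_b$ is a c.d.f. with a symmetric, log–concave, compactly supported density. It agrees with $\Phi$ on $[-A,A]$, it satisfies $1-F_b\le2(1-\Phi)$ on $[0,\infty)$, and

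$$(3.2)\qquad \sqrt n\sup|F_b-\Phi|\le b,\qquad \Delta_1=\Delta_2=\Delta_3=0,\qquad \Delta_4=-bL^2+O(bL^{3/2}).$$

Informally, the smaller fourth moment makes $s_n^2$ less variable, and this raises $P(D_n\le c)$ by about $\Lambda(c)bL^2/\sqrt n$. The price is that $D_n$ can hardly be smaller than $\psi_\infty b$. For the power, this allows $b\approx c_\alpha/\psi_\infty$. For the mean $p$–value the price is about $R(\psi_\infty b)^2/2$, and small ball estimates then limit $b$ to the order $L^{-1/2}$.

These alternatives are easy to detect by other means. The statistic $\max_j|X_j-\bar X_n|/s_n$ is $(\sqrt2+o_P(1))\sqrt L$ under $H_0$, and at most $(1+o_P(1))\sqrt L$ under $F_b$. So a test with level tending to $0$ has power tending to $1$ along the sequences in Theorem 2.1.

## 4. Proofs

Multiplying $\psi$ by a constant changes neither the test nor (2.3), so we assume that $\sup\psi=1$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They may depend on $\psi$ and on the constants in the hypotheses. We write $\|\cdot\|_\infty$ for the unweighted supremum norm. Let $I_\varepsilon:=[\varepsilon,1-\varepsilon]$ and

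$$\|f\|_\varepsilon:=\sup_{u\in I_\varepsilon}|f(u)|\psi(z(u)),\qquad R_\varepsilon(c,w):=P(\|Y+w\cdot e\|_\varepsilon\le c),\quad w\in\mathbb R^2 .$$

Define $R(c,w)$ in the same way using $\|\cdot\|$, and put $R_\varepsilon(c):=R_\varepsilon(c,0)$.

We use four known results.

**(F1)** Gaussian measures are log–concave [5]. So, for a centered continuous Gaussian process $G$, the function $(c,k)\mapsto P(\|G+k\|_\varepsilon\le c)$ is log–concave, even in $k$, and largest at $k=0$. Also, increasing the covariance of $G$ in the positive definite order amounts to adding an independent centered Gaussian process, and lowers the probability of every closed symmetric convex set [1].

**(F2)** If $\mathcal W$ is a Brownian motion and $h\ge0$ is bounded and Riemann integrable on $[0,1]$, then $c^2\ln P(\sup h|\mathcal W|\le c)\to-(\pi^2/8)\int_0^1h^2$ as $c\to0$ (see [15, 4]).

**(F3)** Let $G_n$ be the empirical c.d.f. of i.i.d. uniform r.v.'s $U_1,\dots,U_n$, and let $\nu_n(u):=\sqrt n(G_n(u)-u)$. Then $P(\|\nu_n\|_\infty>t)\le2e^{-2t^2}$ [12]. There is a coupling with $P(\|\nu_n-B\|_\infty>CL/\sqrt n)\le C/n$ [9]. (For earlier applications of this coupling to estimated parameters, see [6].)

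**(F4)** Let $S=\sum\zeta_i$ be a sum of independent centered vectors in $\mathbb R^2$, and suppose that its covariance $\Sigma$ is invertible. Then the law of $S$ and $N(0,\Sigma)$ differ on each convex set by at most $C\sum E|\Sigma^{-1/2}\zeta_i|^3$ [3].

A computation of covariances shows that $Y$ is independent of $B(\theta\circ z)$. So, by (F1), tail bounds for $B$ also hold for $Y$. For $G=B$ and for $G=Y$,

$$(4.1)\qquad P(\|G\|_\infty>c)\le2e^{-2c^2},\qquad P\Big(\sup_{u\notin I_\varepsilon}|G(u)|>c\Big)\le4e^{-c^2/(2\varepsilon)}.$$

For small $\varepsilon$, we have $|e|\le C\varepsilon\ln(1/\varepsilon)$ off $I_\varepsilon$, and $|e'|\le C\ln(1/\varepsilon)$ on $I_{\varepsilon/2}$.

Let $\bar f$ be the function which equals $f$ on $I_\varepsilon$, and equals the average of $f$ on each of the two remaining intervals. The vector $B(f-\bar f)$ is independent of the restriction of $B$ to $I_\varepsilon$, and this restriction determines $B(\bar f)$. Hence, on $I_\varepsilon$,

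$$(4.2)\qquad Y=Y^\circ+\xi\cdot e,\qquad \xi:=B(\theta\circ z-\overline{\theta\circ z}),$$

where $Y^\circ$ and $\xi$ are independent. By symmetry, $\xi$ has a diagonal covariance $\mathrm{diag}(\sigma_1^2,\sigma_2^2)$.

Given a unit vector $a$, we have $|a_1+2a_2z|\ge1$ on one of the intervals $[\varepsilon/2,\varepsilon]$, $[1-\varepsilon,1-\varepsilon/2]$. On both, $z'\ge\kappa/(\varepsilon\sqrt{\ln(1/\varepsilon)})$. So, for $U$ uniform on that interval,

$$(4.3)\qquad \mathrm{Var}\big(a\cdot\theta(z(U))\big)\ge\kappa/\ln(1/\varepsilon).$$

In particular, $\sigma_j^2\ge\kappa\varepsilon/\ln(1/\varepsilon)$.

**Lemma 4.1.**

(a) *$c^2\ln R(c)\to-\pi^2\tau^2/8$ as $c\to0$.*

(b) *For all small $\varepsilon$ and all $c'>c>0$, we have $R_\varepsilon(c)\le Ce^{-\kappa/c^2}$ and $R_\varepsilon(c')-R_\varepsilon(c)\le C(c'-c)/(1+c)$. The same holds for $R$.*

(c) *For each multi–index $j$, $\partial_w^jR_\varepsilon(c,w)\to\partial_w^jR(c,w)$ as $\varepsilon\to0$, uniformly in $c>0$ and $|w|<1$. The limit is bounded and, at $w=0$, uniformly continuous in $c$.*

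(d) *For each $c>0$, the Hessian of $R(c,\cdot)$ at $0$ is negative definite.*

*Proof.* (a) A Brownian motion $\mathcal W$ is the sum of $Y$ and an independent centered Gaussian element of the span of $e_1$, $e_2$ and the identity function. So, for $0<\eta,c<1$,

$$P(\|\mathcal W\|\le c)\le R(c)\le C(\eta c)^{-3}P(\|\mathcal W\|\le(1+\eta)c),$$

and (F2) gives the claim.

(b) Fix $\varepsilon_1$ such that $\psi\circ z$ does not vanish identically on $I_{\varepsilon_1}$. The argument in (a) gives $R_\varepsilon\le R_{\varepsilon_1}\le Ce^{-\kappa/c^2}$ for $\varepsilon\le\varepsilon_1$. Since $\ln R_\varepsilon$ is concave, for almost every $c$,

$$cR_\varepsilon'(c)\le2R_\varepsilon(c)\,|\ln R(c/2)|\le C\min(c,1).$$

Integrate this bound. The claims for $R$ follow on letting $\varepsilon\to0$.

(c) Let $\varepsilon/2\le\varepsilon'\le\varepsilon$ and $\Gamma(w):=R_\varepsilon(c,w)-R_{\varepsilon'}(c,w)$. By (4.2) for $\varepsilon'$, we have $\Gamma(w)=E[\gamma(\xi+w)]$ for a function $0\le\gamma\le1$. Differentiating the density of $\xi$ and using the Cauchy–Schwarz inequality, we get

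$$(4.4)\qquad |\partial^j\Gamma(w)|\le C_j\,\varepsilon^{-|j|}\,\Gamma(w)^{1/2}.$$

If $c\le\varepsilon^{1/4}$, then $\Gamma(w)\le R_\varepsilon(c)\le Ce^{-\kappa/\sqrt\varepsilon}$. If $c>\varepsilon^{1/4}$ and $|w|<1$, then $|w\cdot e|\le c/2$ off $I_\varepsilon$ for small $\varepsilon$, and (4.1) gives the same bound. Summing (4.4) over successive halvings of $\varepsilon$ proves the uniform convergence.

For fixed $\varepsilon$, (4.4) also holds for $\Gamma=R_\varepsilon(c,\cdot)$ and for $\Gamma=R_\varepsilon(c',\cdot)-R_\varepsilon(c,\cdot)$. So the derivatives of $R_\varepsilon$ are bounded and, by (b), uniformly continuous in $c$ at $w=0$. These properties pass to the uniform limit.

(d) We first check that $Y$ has full support in the space of continuous functions vanishing at $0$ and $1$. Otherwise, $\int Y\,d\mu=0$ a.s. for some nonzero finite signed measure $\mu$ on $(0,1)$. Then $\mu([u,1))+a\cdot\theta(z(u))$ is a.e. constant, where $a=\int e\,d\mu$. The first term is bounded, so $a=0$. Hence $\mu=0$, a contradiction. In particular, $R(c,w)>0$ for all $w$.

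Fix $w\ne0$ and let $h:=w\cdot e$. Choose $u_0$ with $\psi(z(u_0))>0$ and $h(u_0)\ne0$. Changing the sign of $w$, we may assume $h(u_0)<0$. Let $\sigma^2:=\mathrm{Var}\,Y(u_0)>0$ and write $Y=Y'+(Y(u_0)/\sigma)h_0$, with $h_0$ nonrandom and $Y'$ independent of $Y(u_0)$. The function

$$Q(s,v):=P(\|Y'+sh_0+vh\|\le c)$$

is even and log–concave on $\mathbb R^2$, and $R(c,vw)=\int Q(s,v)\,d\Phi(s)$. It vanishes unless $|s+vh(u_0)/\sigma|\le s_0$, where $s_0:=c/(\sigma\psi(z(u_0)))$. Since $R(c,\cdot)>0$, there are $v_0>0$, $s_1>s_0$ and $s_2>0$ such that $Q(s_1,v_0)>0$ and $Q(s_2,0)>0$.

Let $\gamma_t(v)$ be the standard normal measure of $\{s:Q(s,v)>t\}$. The set $\{Q>t\}$ is convex and symmetric, so $\gamma_t(v)\le\gamma_t(0)$. For small $t>0$ and $|v|\le v_0$, its section at $v$ has endpoints $-y(-v)$ and $y(v)$, where $y$ is concave and $0<y(0)\le s_0<s_1\le y(v_0)$.

For $0<v<v_0$, concavity gives $d:=y(v)-y(0)\ge v(s_1-s_0)/v_0$ and $y(-v)\le y(0)-d$. Therefore

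$$\gamma_t(0)-\gamma_t(v)\ge2\Phi(y(0))-\Phi(y(0)+d)-\Phi(y(0)-d).$$

The right side increases with $d$, and is asymptotic to $y(0)\phi(y(0))d^2$ as $d\to0$. Integrating in $t$ and using Fatou's lemma, we get $\liminf_{v\downarrow0}v^{-2}(R(c,0)-R(c,vw))>0$. □

*Proof of Lemma 2.1.* The function $R(c,\cdot)$ is even and smooth near $0$. So $\Lambda(c)=-\frac12\partial_{w_2}^2R(c,0)$, and Lemma 4.1 (c) and (d) apply. □

We now fix the scales. Let $\beta:=\tau L^{-1/2}$. For $\beta\le c\le\sqrt L$ and $\beta\le b\le C$, put

$$(4.5)\qquad c_*:=\min(c,1),\qquad \varepsilon:=c_*^2L^{-5/4},\qquad r:=\frac{L^{5/4}}{\sqrt n},\qquad \rho:=\frac{bL^{7/4}}{c_*\sqrt n}.$$

The estimates below hold for large $n$, uniformly for $b$ and $c$ in these ranges. We have $\varepsilon\ge\tau^2L^{-9/4}$ and $r\le C\rho$. By Lemma 4.1 and (4.1),

$$(4.6)\qquad R(\beta)+\big(1-R(\sqrt L)\big)+\big(R_\varepsilon(c)-R(c)\big)\le C/n,\qquad \int c_*^{-1}\,dR(c)<\infty .$$

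For $\delta\in\mathbb R^2$ with $|\delta|\le L^3/\sqrt n$, let $Y^\delta$ be obtained from (4.2) by changing the variances of $\xi$ to $\sigma_j^2-\delta_j$. We claim that, if $|c'-c|\le C(1+c)\rho$, then

$$(4.7)\qquad P(\|Y^\delta\|_\varepsilon\le c')=R(c)+(\Lambda(c)+o(1))\delta_2+O(|\delta_1|+\rho).$$

Indeed, expand the density of $\xi$ in its variances, in $L^1(\mathbb R^2)$, and use the heat equation. The left side of (4.7) becomes

$$R_\varepsilon(c')-\frac12\sum_{j=1}^2\delta_j\,\partial_{w_j}^2R_\varepsilon(c',0)+O\big(|\delta|^2\max_j\sigma_j^{-4}\big).$$

The remainder is $O(L^{11}/n)$. So (4.7) follows from Lemma 4.1 (b), (c) and (4.6).

Call a quantile function $q$ *regular* if $\sup_u|\Phi(q(u))-u|\le C/\sqrt n$, and either $q=z$ or $|q|\le L^3$. Since $\phi(z(u))\ge\kappa u(1-u)$, a regular $q$ satisfies

$$(4.8)\qquad |q(u)-z(u)|\le\frac{C}{\sqrt n\,u(1-u)},\qquad u\in I_{\varepsilon/2}.$$

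**Lemma 4.2.** *Let $q$ be regular, let $n/2\le m\le n$ and let $V_q:=\nu_m+e\cdot\int\theta\circ q\,d\nu_m$. For each bounded left continuous function $k$ and each $t$,*

$$P(\|V_q+k\|_\varepsilon\le t)\le P(\|Y_q+k\|_\varepsilon\le t+r)+r .$$

*The same holds with $V_q$ and $Y_q$ interchanged.*

*Proof.* Let $f:=\theta\circ q$, and let $\Sigma_-$ and $\Sigma_+$ be the covariances of $f$ under the uniform laws on the two intervals outside $I_\varepsilon$. By (4.3) and (4.8), the eigenvalues of $\Sigma_-+\Sigma_+$ are at least $\kappa/\ln L$.

The third absolute moments of $f$ under these two laws are $O((\ln L)^3)$. This is clear for $q=z$. Otherwise, use $|q(u)|\le|z(u/2)|$ for $2C/\sqrt n\le u\le\varepsilon$, the analogous bound in the upper tail, and $|q|\le L^3$ on what remains.

Condition on the restriction of $\nu_m$ to $I_\varepsilon$. This fixes the numbers $M_\pm$ of observations in the two outer intervals. The vector $S:=\int(f-\bar f)\,d\nu_m$ is then a sum of $M_-+M_+$ independent centered vectors, and its covariance is $(M_-\Sigma_-+M_+\Sigma_+)/m$. The event $\|V_q+k\|_\varepsilon\le t$ says that $S$ lies in a convex set.

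Let $\eta:=\max_\pm|M_\pm/(m\varepsilon)-1|$, so that $E\eta\le C(n\varepsilon)^{-1/2}$. If $\eta\le1/2$, (F4) replaces $S$ by a Gaussian vector with error at most $C(\ln L)^5(n\varepsilon)^{-1/2}$. Changing the covariance of this vector to $\varepsilon(\Sigma_-+\Sigma_+)$ costs at most $C\eta$ in total variation. So, with total error $o(r)$, we may replace $S$ by an independent vector distributed as $B(f-\bar f)$.

Finally, $\bar f$ has total variation $O(\ln L)$. By (F3) and integration by parts, we can couple $\nu_m+e\cdot\int\bar f\,d\nu_m$ with $B+e\cdot B(\bar f)$ within uniform distance $CL\ln L/\sqrt n=o(r)$, outside an event of probability $C/n$. □

Below, $\ell$ denotes any finite linear combination of evaluations at points of $I_\varepsilon$, and $a:=\ell(e)\in\mathbb R^2$. Thus

$$\mathrm{Var}\,\ell(Y^\delta)=\mathrm{Var}\,\ell(Y)-\delta_1a_1^2-\delta_2a_2^2.$$

**Lemma 4.3.** *Let $q$ be regular, and suppose that its c.d.f. $F$ satisfies $\sqrt n\int|x|\,|F(x)-\Phi(x)|\,dx\le CbL$. Then, uniformly in $\ell$,*

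$$\mathrm{Var}\,\ell(Y_q)=\mathrm{Var}\,\ell(Y)+\frac{a_1^2\Delta_2+2a_1a_2\Delta_3+a_2^2\Delta_4}{\sqrt n}+o(\rho)\big(\mathrm{Var}\,\ell(Y)+|a|^2\big).$$

*Proof.* Write $\ell(B)=B(h_0)$, where $h_0=\bar h_0$. Add a constant to $h_0$ so that $h:=h_0+a\cdot\theta\circ z$ has integral zero. Then $\mathrm{Var}\,\ell(Y)=\|h\|_{L^2}^2$ and $\|h_0\|_{L^2}\le\|h\|_{L^2}+C|a|$.

With $d:=\theta\circ q-\theta\circ z$, we have

$$\mathrm{Var}\,\ell(Y_q)-\mathrm{Var}\,\ell(Y)=\int\big((a\cdot\theta\circ q)^2-(a\cdot\theta\circ z)^2\big)+2\int h_0\,a\cdot\bar d-\Big(\int a\cdot\bar d\Big)^2 .$$

The first integral is the stated main term. So it suffices to show that $\|\bar d\|_{L^2}=o(\rho)$.

By (4.8), $\int_{I_\varepsilon}|d|^2\le C\ln L/(n\varepsilon)$. Also,

$$\int_0^1|d|\le\int(1+2|x|)|F-\Phi|\,dx\le CbL/\sqrt n .$$

Hence $\|\bar d\|_{L^2}\le CbL/\sqrt{n\varepsilon}=CL^{-1/8}\rho$. □

We represent a sample as $X_j=q(U_j)$, where $q$ is the left continuous quantile function of $F$. Let

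$$Z:=n^{-1/2}\sum_{j=1}^n\big(\theta(X_j)-(0,1)\big),\qquad \hat x:=(x-\bar X_n)/s_n .$$

Then $D_n=\sqrt n\sup_x|F_n(x)-\Phi(\hat x)|\psi(\hat x)$. If $|Z|\le C\sqrt L$, Taylor's formula and the Lipschitz condition give, uniformly in $x$,

$$(4.9)\qquad \sqrt n\big(\Phi(x)-\Phi(\hat x)\big)=Z\cdot e(\Phi(x))+O(L/\sqrt n),\qquad |\psi(\hat x)-\psi(x)|\le C(1+|x|)\sqrt{L/n}.$$

By (F3) and (4.1), for each given $\eta\in[L^{-3},1/4]$, with probability $1-O(1/n)$,

$$(4.10)\qquad \|\nu_n\|_\infty\le\sqrt L,\qquad \sup_{u\notin I_\eta}|\nu_n(u)|\le2\sqrt{\eta L}.$$

*Proof of Lemma 2.2.* For later use we let $F$ be either $\Phi$ or $F_b$. In both cases $q$ is regular, $q=z$ on $I_\varepsilon$, and $Z=\int\theta\circ q\,d\nu_n$. By Bernstein's inequality, $|Z|\le C\sqrt L$ with probability $1-O(1/n)$.

Split the supremum defining $D_n$ according to whether $\Phi(x)\in I_\varepsilon$ or not. By (4.9) and (4.10), with probability $1-O(1/n)$, the first part equals $\|V_q\|_\varepsilon+o(r)$, where $m=n$, and the second part is at most

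$$(4.11)\qquad (\psi_\infty+o(1))\sqrt n\sup|F-\Phi|+C\sqrt{\varepsilon L}.$$

Notice that $\sqrt{\varepsilon L}=c_*L^{-1/8}=o(c)$. So, for $F=\Phi$, (4.11) is smaller than $c$. Lemma 4.2, Lemma 4.1 (b) and (4.6) now give $P_\Phi(D_n\le c)=R(c)+O(r)$ for $\beta\le c\le\sqrt L$. The other values of $c$ follow by monotonicity and (4.6). □

Lemma 2.2 implies that $R(c_{n,\alpha})=1-\alpha+O(r)$ and $c_{n,\alpha}\to c_\alpha$. Together with (4.6), it also gives, uniformly over all $F$,

$$(4.12)\qquad E_F[H_n(D_n)]=E_F[1-R(D_n)]+O(r)=\int_\beta^{\sqrt L}P_F(D_n\le c)\,dR(c)+O(r).$$

*Proof of Theorem 2.1.* Fix $\psi^*\in(\psi_\infty,2)$ and take $F=F_b$. If $c\ge\psi^*b$, then (4.11) is smaller than $c$. So, by Lemma 4.2,

$$P_{F_b}(D_n\le c)\ge P(\|Y_q\|_\varepsilon\le c-2r)-Cr .$$

By (3.1), Lemma 4.3 applies. Together with (3.2), it gives $\mathrm{Var}\,\ell(Y_q)\le(1+\rho)\mathrm{Var}\,\ell(Y^\delta)$ for all $\ell$, for some $\delta_1=O(\rho)$ and $\delta_2=bL^2/\sqrt n+O(\rho)$. By (F1) and (4.7),

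$$(4.13)\qquad P_{F_b}(D_n\le c)\ge R(c)+(\Lambda(c)+o(1))\frac{bL^2}{\sqrt n}-C\rho,\qquad c\ge\psi^*b .$$

Taking $c=c_{n,\alpha}$ and $b=c/\psi^*$ gives (2.5) with $\psi^*$ in place of $\psi_\infty$.

For (2.4), fix $0<\eta<1/20$ and take $b=(1-\eta)\pi\beta/(\sqrt2\,\psi^*)\ge\beta$. By Lemma 4.1 (a),

$$R(\psi^*b)^2=n^{-1/(2(1-\eta)^2)+o(1)}=o(n^{-1/2}).$$

Integrate (4.13) over $[\psi^*b,\sqrt L]$ with respect to $R$. By (4.6) and (4.12),

$$E_{F_b}[H_n(D_n)]\ge\frac12-\frac12R(\psi^*b)^2+\big(E[\Lambda(\|Y\|)]+o(1)\big)\frac{bL^2}{\sqrt n}.$$

Both claims follow by a diagonal argument, as $\eta\downarrow0$ and $\psi^*\downarrow\psi_\infty$. □

In the rest of the paper, $\psi$ satisfies the conditions of Theorem 2.2, so that $\inf\psi>0$. We consider c.d.f.'s $F$, depending on $n$, such that for a fixed $M\ge1$,

$$(4.14)\qquad \sqrt n\sup|F-\Phi|\le M,\qquad P_F(D_n\le M)\ge1/M .$$

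For $1\le t\le\sqrt L$, we have

$$(4.15)\qquad D_n\le t\ \text{ and }\ \|\nu_n\|_\infty\le t\quad\Longrightarrow\quad|Z|\le Ct .$$

Indeed, these conditions give $\sup_x|\Phi(\hat x)-\Phi(x)|\le Ct/\sqrt n$. Taking $x=0$ and $x=1$, we get $|\bar X_n|+|s_n-1|\le Ct/\sqrt n$.

Since $F$ need not have moments, we separate the extreme observations. Let $J:=(0,p_-)\cup(1-p_+,1)$, where $p:=p_-+p_+\le C/\sqrt n$. Let

$$\tilde q(t):=q(p_-+(1-p)t),\qquad 0<t<1,$$

and let $\tilde F$ be the corresponding c.d.f. Then $\sup|\tilde F-F|\le p$. Let $N=(N_-,N_+)$ count the $U_j$ in the two components of $J$. Put $W:=n^{-1/2}\sum_{U_j\in J}\theta(X_j)$, and let $W'$ be a conditionally independent copy of $W$ given $N$.

**Lemma 4.4.** *Assume (4.14). Suppose that $|\tilde q|\le L^3$, that $\sqrt n|\tilde F(x)-\Phi(x)|\le b$ for $|x|\ge A$, and that $v:=\sqrt n(\int\tilde q^2-1)$ satisfies $|v|\le CbL$. Then*

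$$(4.16)\qquad P_F(D_n\le c)\le R(c)+(\Lambda(c)+o(1))\frac{bL^2+|v|L}{\sqrt n}+C\rho .$$

*If $c=c_n\to c_0\in(0,\infty)$, then also, with constants depending on $c_0$,*

$$(4.17)\qquad P_F(D_n\le c)\le R(c)+\frac{CL^4}{\sqrt n}-\kappa\,E\big[\min(|W-W'|^2,1)\big].$$

*Proof.* We first bound the covariance of $Y_{\tilde q}$ from below. Here the $\Delta_j$ refer to $\tilde q$, which is regular, and $\Delta_2=v$. Let $\tilde X$ have c.d.f. $\tilde F$, and put

$$g(x):=\sqrt n\big(P(|\tilde X|>x)-2(1-\Phi(x))\big),\qquad \Theta_j:=\sqrt n\int_{\sqrt L}^\infty x^jP(|\tilde X|>x)\,dx .$$

We split integrals at $A$ and $\sqrt L$, and use $\sqrt n\int_{\sqrt L}^\infty x^j(1-\Phi(x))\,dx\le CL^{j/2-1}$. This gives

$$\sqrt n\int|x|^j|\tilde F-\Phi|\,dx\le CbL^{(j+1)/2}+\Theta_j\quad(j=1,2),\qquad v=\int_0^\infty2xg\,dx\ge2\Theta_1-CbL .$$

Hence $\Theta_1\le CbL$, and Lemma 4.3 applies. By the Cauchy–Schwarz inequality, we also get

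$$|\Delta_3|\le CbL^{3/2}+3(\Theta_1\Theta_3)^{1/2}.$$

Since $|g|\le2b$ on $[A,\sqrt L]$ and $\int_0^L|2y-L|\,dy=L^2/2$,

$$\Delta_4-Lv=\int_0^\infty2x(2x^2-L)g(x)\,dx\ge-CL\ln L-bL^2+2\Theta_3 .$$

Using $6|a_1a_2|(\Theta_1\Theta_3)^{1/2}\le\frac92a_1^2\Theta_1+2a_2^2\Theta_3$, we obtain

$$a_1^2\Delta_2+2a_1a_2\Delta_3+a_2^2\Delta_4\ge-(bL^2+|v|L)a_2^2-CbL^{3/2}(\ln L)|a|^2 .$$

So, by Lemma 4.3, there are $\delta_1=O(\rho)$ and $\delta_2=(bL^2+|v|L)/\sqrt n+O(\rho)$ such that

$$(4.18)\qquad \mathrm{Var}\,\ell(Y_{\tilde q})\ge(1-\rho)\,\mathrm{Var}\,\ell(Y^\delta)\quad\text{for all }\ell .$$

Next we linearize the statistic. Suppose that $D_n\le c$ and $\|\nu_n\|_\infty\le\sqrt L$. Then (4.9) holds, by (4.15). For $x=q(u)$ we have $F_n(x-)\le G_n(u)\le F_n(x)$, and therefore

$$\sqrt n\,|G_n(u)-\Phi(\hat x)|\,\psi(\hat x)\le c .$$

Take $u=p_-+(1-p)t$ with $t\in I_\varepsilon$. Then $e(\Phi(x))=e(t)+O(\ln L/\sqrt n)$. By (4.8) and (4.9),

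$$\psi(\hat x)\ge\big(1-C/(\varepsilon\sqrt n)\big)\psi(z(t)),$$

and by (4.5), $c/(\varepsilon\sqrt n)\le C(1+c)\rho$.

Given the observations in $J$, the other $m:=n-N_--N_+$ observations form a sample from $\tilde F$. Let $V_{\tilde q}$ be the process of Lemma 4.2 for this sample. The previous estimates give

$$(4.19)\qquad \big\|\sqrt{m/n}\,V_{\tilde q}+k+W\cdot e\big\|_\varepsilon\le c+C(1+c)\rho,$$

where

$$k(t):=\frac{N_-+mt}{\sqrt n}-\sqrt n\,\Phi(\tilde q(t))+e(t)\cdot\Big(\frac m{\sqrt n}\int\theta\circ\tilde q-\sqrt n\,(0,1)\Big)$$

depends on the data only through $N$.

With probability $1-O(1/n)$, we have $m\ge n-C\sqrt n\ge(1-\rho)n$. In that case we apply Lemma 4.2 conditionally to (4.19). By (4.18), $\sqrt{m/n}\,Y_{\tilde q}$ is distributed as $(1-\rho)Y^\delta$ plus an independent Gaussian process, which we add to $k$. Thus, for some $c'=c+O((1+c)\rho)$,

$$(4.20)\qquad P_F(D_n\le c)\le E[f(\tilde k+W\cdot e)]+Cr,\qquad f(h):=P\big(\|(1-\rho)Y^\delta+h\|_\varepsilon\le c'\big).$$

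Here the random function $\tilde k$ is conditionally independent of $(W,W')$ given $N$. Since $f\le f(0)$, (4.16) follows from (4.7).

Now suppose that $c\to c_0$. The total variation distance between the laws of $Y^\delta$ and $Y$ on $I_\varepsilon$ is at most $C\sum_j|\delta_j|/\sigma_j^2\le CL^4/\sqrt n$. The function $R_\varepsilon(c'/(1-\rho),\cdot)$ is nonincreasing along rays from the origin. So Lemma 4.1 (b)–(d) and Taylor's formula give

$$(4.21)\qquad f(w\cdot e)\le R(c)+CL^4/\sqrt n-\kappa\min(|w|^2,1),\qquad w\in\mathbb R^2 .$$

Since $f$ is even and log–concave, $f(h)f(h')\le f((h-h')/2)^2$. Conditioning on $(N,\tilde k)$ and using Jensen's inequality, we get

$$\big(E[f(\tilde k+W\cdot e)]\big)^2\le E\big[f(\tilde k+W\cdot e)f(\tilde k+W'\cdot e)\big]\le f(0)\,E\big[f(\tfrac12(W-W')\cdot e)\big].$$

Hence the expectation in (4.20) is at most the average of the two factors on the right. Applying (4.21) to both gives (4.17). □

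The last lemma shows that heavy tails either lower the acceptance probability or can be ignored. Let

$$\Xi:=\sqrt n\int_{J_0}\min(q^4,n)\,du,\qquad b^*:=\sqrt n\sup_{|x|\ge A}|F(x)-\Phi(x)|,$$

where $J_0$ is the set $J$ with $p_\pm=4M/\sqrt n$.

**Lemma 4.5.** *Assume (4.14).*

(a) *For $\beta\le c\le\sqrt L$, $\ P_F(D_n\le c)\le R(c)+CL^2/(c_*\sqrt n)$.*

(b) *Along any sequence with $\Xi\ge L^5$ and $c\to c_0\in(0,\infty)$,*

$$\sqrt nL^{-2}\big(P_F(D_n\le c)-R(c)\big)\to-\infty .$$

(c) *If $\Xi<L^5$ and $b:=\max(b^*,\beta)$, then, uniformly in $\beta\le c\le\sqrt L$,*

$$P_F(D_n\le c)\le R(c)+(\Lambda(c)+o(1))bL^2/\sqrt n+C\rho .$$

*Proof.* (a) For $2M/\sqrt n\le u\le1-2M/\sqrt n$, we have $n^{-1/2}\le\Phi(q(u))\le1-n^{-1/2}$, and so $q(u)^2\le L$. Hence Lemma 4.4 applies with $J=J_0$, $b=9M$ and $|v|\le CL$.

(b) We use (4.17), again with $J=J_0$. Construct $W'$ by replacing each $U_j\in J_0$ by an independent $U_j'$, uniform on the same component of $J_0$. The second coordinate of $W-W'$ is the sum of the i.i.d. symmetric r.v.'s

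$$\eta_j:=n^{-1/2}\big(q(U_j)^2-q(U_j')^2\big)I(U_j\in J_0).$$

By the Paley–Zygmund inequality for random signs,

$$E\min\Big(\big(\textstyle\sum_j\eta_j\big)^2,1\Big)\ge\kappa E\min\Big(\textstyle\sum_j\eta_j^2,1\Big)\ge\kappa\Big(1-\big(Ee^{-\eta_1^2}\big)^n\Big)\ge\kappa\min\big(nE\min(\eta_1^2,1),1\big).$$

On at least half of each component of $J_0$ we have $q^2\le L$. Also $(q^2-L)_+^2\ge q^4/4-L^2$. Therefore

$$nE\min(\eta_1^2,1)\ge\frac12\int_{J_0}\min\big((q^2-L)_+^2,n\big)\,du\ge\frac{\Xi/8-CL^2}{\sqrt n}\ge\frac{\kappa L^5}{\sqrt n}.$$

Now (4.17) gives the claim.

(c) This time take $J=\{u:|q(u)|>L^3\}$, up to endpoints. Then $J\subset J_0$, and

$$\sqrt n\,p\le\frac{\Xi}{L^{12}}\le L^{-7},\qquad P\big(\max_jX_j^2>\sqrt n\big)\le\frac{\Xi}{\sqrt n},\qquad \sqrt n\,E\big[X_1^2I(L^6<X_1^2\le\sqrt n)\big]\le\frac{\Xi}{L^6}.$$

So the second coordinate $W_2$ of $W$ tends to $0$ in probability.

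The r.v. $Z_2-W_2$ has mean $(1-p)v-\sqrt n\,p$. Its variance is at most $\int\tilde q^4\le3+CL^{12}/\sqrt n$. On the other hand, by (4.14), (F3) and (4.15), $|Z|\le C$ with probability at least $1/(2M)$. Chebyshev's inequality then forces $|v|\le C$.

Apply (4.16) with $b+L^{-7}$ in place of $b$. Since $L^{-7}=o(b)$ and $|v|L=o(bL^2)$, the claim follows. □

*Proof of Theorem 2.2.* By Theorem 2.1, it suffices to bound the two biases from above. For (2.6), we need only consider sequences $F=F^{(n)}$ with $E_F[H_n(D_n)]\ge1/2$. For (2.7), we need only consider those with $P_F(D_n\le c_{n,\alpha})\ge1-\alpha$.

In both cases, $P_F(D_n\le M_0)$ is bounded away from $0$ for some $M_0$. In the first case this follows from (4.12). By (F3), after increasing $M_0$, there is a sample for which $D_n\le M_0$ and $\|\nu_n\|_\infty\le M_0$. Its mean $\mu$ and standard deviation $\sigma$ satisfy

$$\sqrt n\sup_t|F(\mu+\sigma t)-\Phi(t)|\le M_0+M_0/\inf\psi .$$

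Since $D_n$ is invariant under changes of location and scale, we may assume (4.14).

We claim that $\Xi<L^5$ for all large $n$. Suppose that $\Xi\ge L^5$ along a subsequence. In the case of (2.7), Lemma 4.5 (b) contradicts $P_F(D_n\le c_{n,\alpha})\ge R(c_{n,\alpha})-Cr$. In the case of (2.6), Lemma 4.5 (a), (b), together with (4.6), (4.12) and Fatou's lemma, gives

$$\sqrt nL^{-2}\big(E_F[H_n(D_n)]-1/2\big)\to-\infty,$$

which is again a contradiction. So Lemma 4.5 (c) applies, and it remains to bound $b^*$.

Suppose that $D_n\le\sqrt L$ and that (4.10) holds with $\eta=2L^{-3}$. By (4.15) and (4.9), for $|x|\ge A$,

$$\big|\sqrt n(F_n(x)-\Phi(\hat x))-\sqrt n(F(x)-\Phi(x))\big|\le4/L,\qquad \psi(\hat x)\ge\psi_\infty-o(1).$$

Hence

$$(4.22)\qquad P_F(D_n<c^*)\le C/n,\qquad\text{where }c^*:=(\psi_\infty-o(1))(b^*-4/L)_+ .$$

In the case of (2.7), (4.22) forces $c^*\le c_{n,\alpha}$. So $b\le c_\alpha/\psi_\infty+o(1)$, and Lemma 4.5 (c) with $c=c_{n,\alpha}$ proves (2.7).

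In the case of (2.6), we use (4.22) for $c<c^*$ and Lemma 4.5 (c) for $c\ge c^*$. By (4.12) and (4.6),

$$(4.23)\qquad \frac12\le E_F[H_n(D_n)]\le\frac12-\frac12R(c^*)^2+\big(E[\Lambda(\|Y\|)]+o(1)\big)\frac{bL^2}{\sqrt n}.$$

Since $b\le M$, this gives $R(c^*)\le n^{-1/4+o(1)}$. By Lemma 4.1 (a), $c^*\le(1+o(1))\pi\tau/\sqrt{2L}$. As $\psi_\infty\le1$, it follows that

$$b=\max(b^*,\beta)\le(1+o(1))\frac{\pi\tau}{\psi_\infty\sqrt{2L}}.$$

Substituting this in (4.23) proves (2.6). □

## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] Arcones, M. A. (2006). On the Bahadur slope of the Lilliefors and the Cramér–von Mises tests of normality. *IMS Lecture Notes Monogr. Ser.* **51** 196–206.

[3] Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49** 311–323.

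[4] Berthet, P. and Shi, Z. (2000). Small ball estimates for Brownian motion under a weighted sup-norm. *Studia Sci. Math. Hungar.* **36** 275–289.

[5] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[6] Burke, M. D., Csörgő, M., Csörgő, S. and Révész, P. (1979). Approximations of the empirical process when parameters are estimated. *Ann. Probab.* **7** 790–810.

[7] Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28** 239–253.

[8] Kac, M., Kiefer, J. and Wolfowitz, J. (1955). On tests of normality and other tests of goodness of fit based on distance methods. *Ann. Math. Statist.* **26** 189–211.

[9] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[10] Lemeshko, B. Yu., Blinov, P. Yu. and Lemeshko, S. B. (2016). Bias of nonparametric goodness-of-fit tests relative to certain pairs of competing hypotheses. *Measurement Techniques* **59**, no. 5.

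[11] Lilliefors, H. W. (1967). On the Kolmogorov–Smirnov test for normality with mean and variance unknown. *J. Amer. Statist. Assoc.* **62** 399–402.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[13] Massey, F. J. (1950). A note on the power of a non-parametric test. *Ann. Math. Statist.* **21** 440–443.

[14] Milošević, B., Nikitin, Ya. Yu. and Obradović, M. (2021). Bahadur efficiency of EDF based normality tests when parameters are estimated. arXiv:2106.07437.

[15] Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* **19** 726–736.

[16] Thompson, R. (1966). Bias of the one-sample Cramér–von Mises test. *J. Amer. Statist. Assoc.* **61** 246–247.
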